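# Random demixing without the virial approximation: a sharp logarithmic threshold for phase coexistence in a lattice fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory, applied to second virial coefficients, predicts that a fluid of $N$ randomly interacting species is locally stable against demixing up to a density of order $\sqrt N$. We determine when demixing actually starts in an incompressible lattice fluid with finite-range interactions, without any truncation or mean-field approximation. For bounded i.i.d. pair energies, the equimolar mixture forms a single phase up to density $(1-o(1))\log N/D$, where $D$ is an explicit constant. If the species are grouped into $F$ families with family-dependent chemical potentials, the fluid has asymptotically the pressure of an $F$-component fluid up to a density of the same order. The first bound is sharp. Suppose that the dimension is at least two, that the lowest pair energy has positive probability and is also the energy of like pairs, and that the coupling between lattice cells is below an explicit constant. Then at any fixed multiple $t>1$ of the threshold, the equimolar mixture separates into at least of order $N$ pure phases. In each phase $r$ species make up a fraction $1-1/t+o(1)$ of the molecules, where $r$ is an explicit step function of $t$. If the energies of like pairs are random too, the same separation occurs for some composition in which every species has abundance $O(1/N)$. All results hold with probability tending to one as $N\to\infty$.

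*Keywords:* Phase separation, Random interactions, Gibbs states, Reflection positivity

## 1. Introduction

Living cells organise part of their contents into liquid droplets [1], which form in a mixture of thousands of molecular species. Few of the interactions between these species have been measured, so it is natural to ask what a mixture with typical interactions does.

Sear and Cuesta [2] addressed this question by drawing the second virial coefficients at random. Carugno, Neri and Vivo [3] extended the model to species grouped into families. They found that instabilities which respect the families occur at finite density, whereas *random demixing* requires a density of order $\sqrt N$. This suggests that structureless interactions practically never demix a complex fluid.

Two issues stand between the calculation and that conclusion: (i) a spinodal marks the loss of local stability, and phases may coexist well before it; (ii) the virial series is truncated at second order but used at a diverging density. The effect of the higher orders is left open in [3].

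Later work has treated non-uniform compositions [4], cubic interactions [5] and the number of phases [6] within mean-field theory. For identical interactions, the mean-field coexistence threshold is known to be logarithmic in $N$ [7]. Closest to our subject, Qiang, Luo and Zwicker [8] used numerics and scaling arguments to show that random Flory–Huggins mixtures also have many phases far below the spinodal. Beyond mean-field theory there are simulations [9] and a Bethe approximation [10]. Rigorous results exist for Potts models with many states [11] and for spin systems with symmetry in high dimension [12]. To our knowledge, the demixing threshold of a finite-range model with a random interaction matrix has not been established.

Here we find this threshold for a lattice fluid whose virial matrix is of the type studied in [2, 3]. A lower bound confirms that random demixing needs a diverging density. A matching construction shows that the divergence is only logarithmic, and that at least of order $N$ phases coexist just beyond the threshold. No spinodal calculation at a fixed order of the virial expansion detects this transition.

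Section 2 defines the fluid and section 3 its random interactions. Section 4 states the main results, section 5 gives an example, and section 6 discusses the assumptions. The proofs are in the appendices.

## 2. Equilibrium states of a lattice fluid with many components

Each site of $\mathbb Z^d$ is a *cell* containing exactly $\rho$ labelled molecules, so the integer $\rho$ is the total density. Molecule $a$ has a species $\omega_a\in\{1,\dots,N\}$. In units of $k_BT$, the energy is

$$
\mathcal H=\sum_{\{a,b\}}\varphi_{ab}\,\varepsilon_{\omega_a\omega_b}-\sum_a u_{\omega_a}. \tag{1}
$$

Here $(\varepsilon_{ij})$ is a symmetric matrix and the $u_i$ are chemical potentials. The coupling $\varphi_{ab}$ is $1$ for distinct molecules in the same cell, a constant $\kappa>0$ for molecules in adjacent cells, and $0$ otherwise. Fixing the occupancy suppresses fluctuations of the total density and leaves the composition free to vary.

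The *composition* $\nu$ of a translation-invariant state lists the mean fraction $\nu_i$ of each species. The reference state of [2, 3] is *equimolar*, meaning $\nu_i=1/N$. An *equilibrium state at composition* $\nu$ minimises the free energy per cell among translation-invariant states with that composition. A *pure phase* is an ergodic Gibbs state. The fluid *demixes* if it has an equilibrium state that is not a pure phase.

Let $P(u)=\lim|\Lambda|^{-1}\log Z_\Lambda$ be the pressure. We use three standard consequences of the variational principle [13].

- **(V1)** $P$ is convex. Its subgradients at $u$ are the vectors $\rho\nu$, where $\nu$ is the composition of a translation-invariant Gibbs state at $u$.
- **(V2)** If $\rho\nu$ is a subgradient at $u$, the equilibrium states at composition $\nu$ are exactly the translation-invariant Gibbs states at $u$ with that composition. Each is a mixture of pure phases at $u$.
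- **(V3)** If all $\nu_i>0$, such a $u$ exists, and it minimises $P(u)-\rho\,\nu\cdot u$.

## 3. Random pair energies and their virial coefficients

The energies $\varepsilon_{ij}$ with $i<j$ are independent copies of a bounded, non-constant random variable $\varepsilon$ whose law does not depend on $N$. Adding a constant to all energies has no effect, so we take the minimum of the support of $\varepsilon$ to be $0$. We consider two choices for like pairs:

- the *zero diagonal*, $\varepsilon_{ii}=0$, as in Flory–Huggins theory;
- the *random diagonal*, in which the $\varepsilon_{ii}$ are further independent copies of $\varepsilon$.

"With high probability" refers to the draw of the energies as $N\to\infty$. The thermodynamic limit is always taken first.

The second virial coefficients of these pair potentials are

$$
B_{ij}=1-e^{-\varepsilon_{ij}}+2d\,(1-e^{-\kappa\varepsilon_{ij}}).
$$

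Off the diagonal they are i.i.d., with some variance $\sigma^2>0$. For either diagonal, the theory of [2, 3] gives the spinodal density $\rho_c\sim\sqrt N/(2\sigma)$. Including finitely many further virial terms cannot bring the demixing spinodal below a power of $N$.

**Proposition 1.** *Fix $k\ge2$, and truncate at order $k$ the virial expansion of the lattice gas with these pair potentials. If $1\le\rho=o(N^{1/(2k-2)})$, then with high probability its Hessian at the equimolar state is positive definite on the modes that conserve the total density.*

The true threshold is governed by different quantities. Put

$$
\psi(k)=-\log\mathbb E\,e^{-k\varepsilon},\qquad D=\psi(1)+2d\,\psi(\kappa),\qquad \ell=\log N,
$$

$$
\rho_*=\frac{\ell}{D},\qquad \rho_-=\frac{\ell-25\log\ell}{D}. \tag{2}
$$

The function $\psi$ is concave and strictly increasing with $\psi(0)=0$, and hence subadditive.

## 4. The threshold for random demixing

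### 4.1. Below the threshold: a single phase

**Theorem 1.** *Let $d\ge1$ and $\kappa>0$, and take either diagonal. With high probability the following holds for every $1\le\rho\le\rho_-$. The Gibbs state is unique whenever $\|u\|_\infty\le\ell^{-2}$, and for one such $u$ it is exactly equimolar. Hence the equimolar mixture has a single equilibrium state, which is a pure phase. Moreover,*

$$
P(0)=\rho\ell-\tfrac12D\rho^2+\tfrac12\psi(1)\rho+O(\ell^{-9}). \tag{3}
$$

The scale $\rho_*$ has a simple meaning. The Boltzmann weight of a molecule whose neighbours all differ, summed over its own species, is about $Ne^{-D\rho}$. No single species contributes more than $1$ to this sum. Therefore no species can be singled out until $Ne^{-D\rho}$ comes down to about $1$.

### 4.2. Below the threshold: families

As in [3], divide the species into a fixed number $F$ of families, with sizes $N_s$ proportional to $N$. Let the energies $\varepsilon_{ij}$, $i\le j$, be independent and bounded, with a law that depends only on the families $s,s'$ of $i,j$. Define $\psi_{ss'}$ from this law as above. Define $\tilde\psi_{ss'}$ in the same way after shifting the minimum of the support to $0$. We assume that

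$$
D_F=\max_{s,s'}\tilde\psi_{ss'}(1)+2d\max_{s,s'}\tilde\psi_{ss'}(\kappa)>0 .
$$

**Theorem 2.** *With high probability the following holds for all $1\le\rho\le(\ell-25\log\ell)/D_F$ and all $u$ that are constant on families. The pressure is within $O(\ell^{-9})$ of that of the $F$-component fluid with pair energies $\psi_{ss'}(\varphi_{ab})$ and chemical potentials $u_s+\log N_s$. In every pure phase, two species $i,j$ of the same family satisfy $\nu_i/\nu_j=1+O(\ell^{-9})$.*

In this range, coexisting phases can thus differ appreciably in composition only through the proportions of the families. This is the reduction to $F$ effective components found in [3], now without the virial approximation.

### 4.3. Above the threshold: many phases

We return to a single family and assume

$$
d\ge2,\qquad p:=\mathbb P(\varepsilon=0)>0,\qquad 2d\,\psi(\kappa)<\psi(1). \tag{4}
$$

The last condition says that the averaged pair potential is positive definite. It holds for all small $\kappa$.

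Put $\lambda=-\log p$. For $t>1$, let $R(t)$ be the set of integers $r\ge1$ that maximise $(t-1)\log r-\lambda r$. Explicitly, with

$$
t_0=1,\qquad t_r=1+\frac{\lambda}{\log(1+1/r)}, \tag{5}
$$

we have $R(t)=\{r\}$ for $t_{r-1}<t<t_r$, and $R(t_r)=\{r,r+1\}$. Finally, let $a_t=(1-1/t)/(2\max R(t))$.

**Theorem 3.** *Assume (4) and the zero diagonal. Fix $t>1$ and $\delta>0$, and let $\rho/\rho_*\to t$. With high probability, every equilibrium state of the equimolar mixture decomposes into pure phases with the following properties.*

1. *Each phase has a set $A$ of species, with $|A|\in R(t)$, such that every species in $A$ has a fraction within $\delta$ of $(1-1/t)/|A|$. Every other species has a fraction $O(\ell^{-1/2})$.*
2. *At least $a_tN$ different sets $A$ occur with positive weight.*

Under these assumptions, Theorems 1 and 3 show that the smallest density at which the equimolar mixture demixes is

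$$
(1+o(1))\,\frac{\log N}{D}.
$$

The picture behind the proof is as follows. Call two species *compatible* if their pair energy is $0$. The leading part of (3) is largest at $\rho=\rho_*$, so a cell gains nothing by holding more than $\rho_*$ molecules of different species. It fills the remaining places with $r$ mutually compatible *scaffold* species. Its $\rho_*$ *client* molecules are drawn from the roughly $p^rN$ species compatible with all the scaffolds. This restriction costs $\lambda r\rho_*$, while the scaffolds have mixing entropy $(\rho-\rho_*)\log r$, which explains (5). At an interface, clients must be compatible with two sets of scaffolds, and this creates a surface tension.

We borrow the words scaffold and client from [14], where the roles reflect molecular architecture. Here they arise among statistically identical species. The arrangement is analogous to the hubs that govern upper tails of subgraph counts in random graphs [15].

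### 4.4. Random energies for like pairs

The zero diagonal favours like pairs, but this bias is not the cause of the transition. Let $C_t=1/t+(1-1/t)/p$, which tends to $1$ as $t\downarrow1$.

**Theorem 4.** *Assume (4) and the random diagonal. Fix $t>1$ and $\delta>0$, and let $\rho/\rho_*\to t$. With high probability there is a composition $\nu$, depending on the energies, such that $\max_i\nu_i\le(C_t+\delta)/N$ and the following holds. Every equilibrium state at $\nu$ decomposes into pure phases as in part 1 of Theorem 3, and at least $a_tN/(C_t+\delta)$ different sets $A$ occur.*

The virial matrix is now i.i.d. up to symmetry, including its diagonal. At this composition the Hessian $B_{ij}+\delta_{ij}/(\rho\nu_i)$ of [2, 3] has no unstable mode: its smallest eigenvalue is at least of order $N/\log N$.

## 5. Example with two-valued interactions

Let $d=3$ and $\kappa=0.1$, and let $\varepsilon$ be $0$ or $1$ with equal probability. Then $\psi(1)\approx0.380$ and $6\psi(\kappa)\approx0.293$, so (4) holds. We obtain

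$$
\rho_*\approx1.49\log N,\qquad \rho_c\approx0.83\sqrt N .
$$

Each phase has one scaffold species for $1<t<2$, two for $2<t<t_2\approx2.71$, three for $t_2<t<t_3\approx3.41$, and so on. For any fixed $r$, the first $r$ steps of this sequence take place at a vanishing fraction of the spinodal density.

## 6. Conclusions

The distinction drawn in [3] between family instabilities and random demixing survives in an exact treatment, since only the former can occur at finite density. However, the range free of random demixing cannot in general be extended past $\log N/D$. The scale $\sqrt N$ describes the local stability of a truncated free energy and does not mark the onset of demixing. The constant also changes in nature: $\rho_c$ depends on a variance, whereas $\rho_*$ compares the average Boltzmann factor with the largest one.

Our results have limits. The fluid is incompressible and lives on a lattice. The energies are bounded, which excludes Gaussian laws. Coexistence is proved only under (4), and for the random diagonal we do not prove it at exactly equimolar composition. The estimates are asymptotic and give no error bars at biological values of $N$. Finally, they concern equilibrium, and say nothing about how long a mixed state may survive above $\rho_*$.

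## Appendix A. Truncated virial expansions

We prove Proposition 1. At the equimolar state, the Mayer expansion gives the Hessian

$$
\frac N\rho\,\mathbb 1-\sum_{m=2}^k\rho^{m-2}C^{(m)} .
$$

Here $C^{(m)}_{ij}$ is the average, over $i_3,\dots,i_m$, of a fixed bounded function of the pair energies among $i,j,i_3,\dots,i_m$.

Let $i\ne j$. Tuples with a repeated index form a fraction $O(1/N)$ of all tuples. Hence $\mathbb E[C^{(m)}_{ij}\mid\varepsilon_{ij}]=g_m(\varepsilon_{ij})+O(1/N)$ for a fixed bounded function $g_m$. Changing another energy alters $C^{(m)}_{ij}$ by $O(1/N)$ if that energy involves $i$ or $j$, and by $O(N^{-2})$ otherwise. By the Efron–Stein inequality, the conditional variance is $O(1/N)$.

Thus $C^{(m)}$ is the sum of a constant matrix, a centred Wigner matrix with bounded entries, and a remainder whose expected squared Frobenius norm is $O(N)$. Its compression to vectors with zero sum therefore has norm $O(\sqrt N)$ in probability. Since $\rho^{m-2}\sqrt N=o(N/\rho)$ for $m\le k$, the proposition follows. ∎

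## Appendix B. The mixed fluid

### B.1. A uniform law of large numbers

Put $\theta=\ell^{-10}$. Let $\mathcal G$ consist of the indicator of $\{\varepsilon=0\}$ and the functions $e^{-(k+k'\kappa)\varepsilon}$ with integers $0\le k,k'\le\ell^2$.

**Lemma 1.** *Let $I$ be a set of species that is independent of the off-diagonal energies. With high probability,*

$$
\sum_{i\in I}\prod_{l=1}^m g_l(\varepsilon_{ij_l})=(1+O(\theta))\,E,\qquad E=|I|\prod_{l=1}^m\mathbb E\,g_l(\varepsilon),
$$

*simultaneously for all $m\le\ell^2$, all distinct $j_1,\dots,j_m$ and all $g_1,\dots,g_m\in\mathcal G$ such that $E\ge\ell^{24}$.*

*Proof.* The terms with $i\in\{j_1,\dots,j_m\}$ contribute at most $\ell^2=o(\theta E)$. The other terms are independent and lie in $[0,1]$. By the Chernoff bound, their sum has relative error above $\theta$ with probability $e^{-\Omega(\theta^2E)}\le e^{-\Omega(\ell^4)}$. There are only $e^{O(\ell^3)}$ choices of the $j_l$ and $g_l$. ∎

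For a set $A$ of species, put

$$
\Gamma(A)=\{i\notin A:\ \varepsilon_{ij}=0\text{ for all }j\in A\}.
$$

If $p>0$ and $|A|$ is bounded, Lemma 1 gives $|\Gamma(A)|=(1+O(\theta))p^{|A|}N$.

In B.1–B.3, $\Gamma$ is either such a set or the set of all species. We study the fluid with species restricted to $\Gamma$, at a density $\rho\le\rho_-$. All estimates are uniform in $\Gamma$.

Assign species in $\Gamma$ to any subset of the neighbours of a molecule $a$, and delete the other neighbours. Let $k_j$ be the sum of $\varphi_{ab}$ over the neighbours $b$ of species $j$. By subadditivity, $\sum_j\psi(k_j)\le D\rho$. Since $Ne^{-D\rho}\ge\ell^{25}$, Lemma 1 yields

$$
\sum_{i\in\Gamma}e^{-\sum_jk_j\varepsilon_{ij}}=(1+O(\theta))\,|\Gamma|\,e^{-\sum_j\psi(k_j)}\ \ge\ \ell^{24}. \tag{B.1}
$$

Each term on the left is at most $1$. Hence, for $\|u\|_\infty\le\ell^{-2}$ and every $i$,

$$
\Pr(\omega_a=i\mid\text{all other molecules})\le2\ell^{-24}. \tag{B.2}
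$$

In particular, any $O(\ell)$ molecules have distinct species with probability $1-O(\ell^{-22})$. This remains true after conditioning on the species of one of them.

### B.2. The pressure

Let $u=0$, and let $Z(X)$ be the partition function of a finite set $X$ of molecules. For $a\notin X$, let $\mathcal D$ be the event that the neighbours of $a$ in $X$ have distinct species. By (B.1),

$$
Z(X\cup\{a\};\mathcal D)=(1+O(\theta))\,|\Gamma|\,e^{-\sum_{b\in X}\psi(\varphi_{ab})}\,Z(X;\mathcal D).
$$

By (B.2), $\mathcal D$ has probability $1-O(\ell^{-22})$ in both ensembles, so the restriction to $\mathcal D$ can be dropped on both sides. Adding the molecules of a large box one at a time gives

$$
P_\Gamma(0)=\rho\log|\Gamma|-\tfrac12D\rho^2+\tfrac12\psi(1)\rho+O(\ell^{-9}). \tag{B.3}
$$

This includes (3).

### B.3. Local marginals

Let $\Lambda$ be a cube of bounded side and $\tau$ a configuration of the adjacent cells. Let $\mu^\tau$ be the Gibbs measure in $\Lambda$ with boundary condition $\tau$ and $u=0$.

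Call an assignment of species to a set $X$ of molecules in $\Lambda$ *fresh* if these species are distinct and do not occur in $\tau$. Let $\mathcal F$ be the event that the assignment on all of $\Lambda$ is fresh. By (B.2), $\mu^\tau(\mathcal F)=1-O(\ell^{-22})$. Let $w_X^\tau$ be the Boltzmann factor of the pairs within $X$ and between $X$ and $\tau$.

On $\mathcal F$, sum over the molecules outside $X$ one at a time. At each step (B.1) applies, because omitting $O(\ell)$ forbidden species changes its left side by a relative amount $O(\ell^{-23})$. The main term in (B.1) does not depend on which fresh species the remaining molecules have. There are $O(\ell)$ steps, so for every fresh $\xi$,

$$
\mu^\tau(\omega_X=\xi,\ \mathcal F)=(1+O(\ell^{-9}))\,K_X^\tau\,w_X^\tau(\xi), \tag{B.4}
$$

where $K_X^\tau$ does not depend on $\xi$.

Take $\Lambda$ of side $5$, centred on the cell of $a$, and take $X=\{a\}$. Then $w_X^\tau=1$. By normalisation, $\mu^\tau(\omega_a=i,\mathcal F)=(1+O(\ell^{-9}))/|\Gamma|$ whenever $i$ does not occur in $\tau$.

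In any infinite-volume Gibbs state $\mu$, (B.2) shows that $\mu(\mathcal F\mid\omega_a=i)=1-O(\ell^{-22})$, and that $i$ occurs in $\tau$ with probability $O(\ell^{-23})$. Averaging over $\tau$ therefore gives, at $u=0$,

$$
\mu(\omega_a=i)=(1+O(\ell^{-9}))/|\Gamma|. \tag{B.5}
$$

### B.4. Uniqueness

From now on $\Gamma$ is the set of all species. We use the Dobrushin–Shlosman criterion [16] for translation-invariant finite-range interactions with finitely many states per cell. It says that the Gibbs state is unique if there are a cube $\Lambda$ and a number $k$ with $k|\partial\Lambda|<|\Lambda|$ that have the following property. Whenever two boundary conditions differ in just one cell of the outer boundary $\partial\Lambda$, the two Gibbs measures in $\Lambda$ can be coupled to differ in at most $k$ cells on average.

Take $\Lambda$ of side $2d+1$, and let $\tau,\tau'$ differ only in the cell $y$. Exactly one cell of $\Lambda$ is adjacent to $y$. Let $X$ consist of the molecules in all other cells of $\Lambda$, so that $w_X^\tau=w_X^{\tau'}$.

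By (B.2), the assignments that are fresh for both $\tau$ and $\tau'$ carry all but $o(1)$ of both measures. By (B.4), the two marginals on $X$ are then within $o(1)$ in total variation. This persists for $\|u\|_\infty\le\ell^{-2}$, which changes probabilities in $\Lambda$ by a factor $1+O(1/\ell)$.

We can therefore take $k=1+o(1)$. Since $|\partial\Lambda|/|\Lambda|=2d/(2d+1)$, the Gibbs state is unique. Uniqueness also makes its composition $\nu(u)$ continuous in $u$.

### B.5. The equimolar composition

Let $\|u\|_\infty\le\ell^{-5}$, and return to the cube of side $5$ around $a$. For $b\ne a$, put

$$
W^b_{ij}=e^{\psi(\varphi_{ab})-\varphi_{ab}\varepsilon_{ij}},\qquad M_{ij}=\frac1N\sum_{b\ne a}(W^b_{ij}-1).
$$

Apply (B.4) with $X=\{a,b\}$, and consider the law of $\omega_b$ under $\mu^\tau(\,\cdot\mid\omega_a=i,\mathcal F)$.

- If $\varphi_{ab}>0$, then $b$ does not interact with $\tau$, and this law is within $O(\ell^{-9})$ in total variation of $j\mapsto W^b_{ij}/N$.
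- If $\varphi_{ab}=0$, it is within $O(\ell^{-9})$ of a law that does not depend on $i$.

The chemical potentials reweight $\mu^\tau$ by $\exp\sum_bu_{\omega_b}=1+\sum_bu_{\omega_b}+O(\ell^{-8})$. Taking the conditional expectation, normalising, and averaging over $\tau$ as in B.3, we obtain

$$
N\nu_i(u)=g(u)+u_i+(Mu)_i+e_i(u),\qquad \|e(u)\|_\infty=O(\ell^{-8}),
$$

where $g(u)$ does not depend on $i$. We fix $g$ by requiring $\sum_ie_i=0$, so that $e$ is continuous.

In the operator norm induced by $\|\cdot\|_\infty$ we have $\|M\|=O(\ell)$. Lemma 1 gives $(M^2)_{ii'}=O(\ell^2\theta/N)$ for $i\ne i'$, and clearly $(M^2)_{ii}=O(\ell^2/N)$. Hence $\|M^2\|=o(1)$, and $(1+M)^{-1}=(1-M)(1-M^2)^{-1}$ has norm $O(\ell)$.

The map $u\mapsto-(1+M)^{-1}e(u)$ thus sends the cube $\|u\|_\infty\le\ell^{-5}$ continuously into itself. By Brouwer's theorem it has a fixed point, at which all $\nu_i$ are equal. Together with (V2), this completes the proof of Theorem 1. ∎

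### B.6. Families

Condition on the family of every molecule. Shifting the law of each block so that its minimum is $0$ then changes the energy by a term that does not depend on the species.

The proof of Lemma 1 applies with $I$ equal to a family, each expectation being taken in the appropriate block. Thus (B.1) and (B.2) hold with $\Gamma$ the family of $a$, with $\tilde\psi_{ss'}$ in place of $\psi$, and with $D_F$ in place of $D$. Neither the insertion step in B.2 nor the argument in B.3 uses translation invariance.

Undo the shifts, and write $s_a$ for the family of $a$. By B.2, each arrangement of families has total weight

$$
\prod_a(1+O(\theta))\,N_{s_a}e^{u_{s_a}}\prod_{\{a,b\}}e^{-\psi_{s_as_b}(\varphi_{ab})}.
$$

Summing over arrangements gives the first claim of Theorem 2. By (B.5), given the families, $a$ takes each species of its family with probability $(1+O(\ell^{-9}))/N_{s_a}$. This gives the second claim. ∎

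## Appendix C. The pressure above the threshold

Assume (4), with either diagonal. Write $n=\rho$ and $c=\rho_*$, so that $\ell=Dc$ and $n/c\to t$. We may assume $\delta\le a_t$. With $h$ the binary entropy, define

$$
P_0=\tfrac12Dc^2+G_0,\qquad G_0=\tfrac12\psi(1)c+n\,h(1/t)+c\max_{r\ge1}\big[(t-1)\log r-\lambda r\big].
$$

### C.1. Lower bound

A *clique* is a set $A$ of species with $\varepsilon_{ij}=0$ for all $i,j\in A$, including $i=j$. We write $\langle v\rangle_A$ for the mean of a vector $v$ over $A$.

**Lemma 2.** *With high probability, uniformly over cliques $A$ with $|A|\in R(t)$ and vectors $v\ge0$,*

$$
P(-v)\ge P_0-o(n)-(1+o(1))\,L_A(v),\qquad L_A(v)=(n-c)\langle v\rangle_A+c\,\langle v\rangle_{\Gamma(A)} .
$$

*Proof.* Put $r=|A|$ and $c'=\lfloor\rho_-\rfloor=c-O(\log\ell)$. Keep only configurations in which each cell has $c'$ molecules with species in $\Gamma(A)$ and $n-c'$ molecules with species in $A$. All pair energies involving the latter vanish. Hence

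$$
P(-v)\ge\log\binom n{c'}+(n-c')\log\sum_{j\in A}e^{-v_j}+P_{\Gamma(A)}(-v),
$$

where the last pressure is at density $c'$.

The middle term is at least $(n-c')(\log r-\langle v\rangle_A)$. By (V1) and (B.5), the last term is at least $P_{\Gamma(A)}(0)-(1+o(1))c'\langle v\rangle_{\Gamma(A)}$. Now insert (B.3), using

$$
\log|\Gamma(A)|=\ell-\lambda r+o(1),\qquad c'\ell-\tfrac12Dc'^2=\tfrac12Dc^2-O(\log^2\ell).\qquad∎
$$

### C.2. Upper bound

Let $A_x$ be the set of species with at least $\sqrt n$ molecules in the cell $x$. Call $x$ *proper* if $|A_x|\in R(t)$ and each species of $A_x$ fills a fraction of the cell within $\delta/2$ of $(1-1/t)/|A_x|$.

A unit cube of $2^d$ cells is *good* if its cells are proper and share the same set $A_x$, which we call its *label*. Otherwise the cube is *bad*. Let $Z_L(\mathcal B)$ be the partition function at $u=0$ on the torus of side $L$, restricted to the event $\mathcal B$ that all unit cubes are bad.

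**Lemma 3.** *There is a constant $\beta>0$ such that, with high probability, $P(0)\le P_0+o(n)$ and*

$$
Z_L(\mathcal B)\le e^{L^d(P_0-\beta n)}\quad\text{for every multiple }L\text{ of }2n .
$$

*Proof.* On a very large torus, the disorder average of the partition function is dominated by atypical energies. We therefore average on the torus of side $2n$, with volume $V=(2n)^d$, and then transfer the bound to larger tori.

*Step 1: partitions.* A configuration partitions the molecules into blocks of equal species. The event $\mathcal B$ depends only on this partition, and we now regard $A_x$ as a set of blocks. Discard the non-negative energy within blocks. By independence, the expected total weight of a partition $\pi$ is at most

$$
N^{|\pi|}e^{-U},\qquad U=\sum_{\{B,B'\}}\psi\Big(\sum_{a\in B,\ b\in B'}\varphi_{ab}\Big),
$$

where the sum runs over pairs of distinct blocks.

A block is *heavy* if it belongs to some $A_x$, and *light* otherwise. Fix an order of the molecules, and name each block after its first molecule. The first molecule of a light block is its *representative*. A molecule in $x$ is a *stray* if it is neither a representative nor a member of a block in $A_x$.

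Let $A_x^+$ be the union of the sets $A_y$ over $x$ and its neighbours. For each cell we record whether it is proper, together with the following numbers:

- $c_x$ and $e_x$, the numbers of representatives and strays in $x$;
- $r_x=|A_x|\le\sqrt n$;
- $b_x=|A_x^+\setminus A_x|\le2d\sqrt n$;
- $q_x$, the number of blocks outside $A_x^+$ with a stray in $x$.

A block outside $A_x$ has fewer than $\sqrt n$ molecules in $x$, so

$$
e_x\le\sqrt n\,(b_x+q_x). \tag{C.1}
$$

*Step 2: energy.* Put $\gamma=\psi(2)-\psi(1)$, so that $0<\gamma\le\psi(1)$. Put $\lambda'=\psi(\kappa\sqrt n)=\lambda-o(1)$.

Two light blocks with representatives $a,a'$ contribute at least $\psi(\varphi_{aa'})$ to $U$. If one of them has a stray in the cell of the other's representative, they contribute at least $\psi(\varphi_{aa'}+1)\ge\psi(\varphi_{aa'})+\gamma$. Here we use concavity and $\varphi_{aa'}\le1$, which follows from (4).

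Next consider a heavy block and a light block represented in $x$. They contribute at least $\lambda'$ if the heavy block lies in $A_x^+$, and at least $\gamma$ if it has a stray in $x$. Altogether,

$$
U\ge\frac12\sum_{x,y}w_{xy}c_xc_y+\sum_x\Big[-\tfrac12\psi(1)c_x+\lambda'c_x(r_x+b_x)+\tfrac\gamma2(c_x-1)_+q_x\Big].
$$

Here $w_{xx}=\psi(1)$, $w_{xy}=\psi(\kappa)$ for adjacent cells, and $w_{xy}=0$ otherwise. The factor $\gamma/2$ allows for counting a pair of light blocks twice.

The rows of $w$ sum to $D$, and its eigenvalues are at least $\alpha=\psi(1)-2d\psi(\kappa)>0$. Completing the square gives

$$
\ell\sum_xc_x-\frac12\sum_{x,y}w_{xy}c_xc_y\le\frac12Dc^2V-\frac\alpha2\sum_x(c_x-c)^2 .
$$

The first term on the left accounts for the factor $N$ of each light block.

*Step 3: the number of heavy blocks.* For a heavy block $B$, let $T_B=\{x:B\in A_x\}$, with outer vertex boundary $\partial T_B$. Then $\sum_B|\partial T_B|=\sum_xb_x$.

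Since $d\ge2$, the torus stays connected when any three cells are removed. So $|\partial T_B|\le3$ forces $|T_B|\ge V-3$, and this can hold for at most $2\sqrt n$ blocks. There are therefore at most $2\sqrt n+\frac14\sum_xb_x$ heavy blocks. By (4), $D<2\psi(1)<2\lambda$. The factors $N$ of the heavy blocks thus multiply to at most

$$
\exp\Big(o(nV)+\tfrac12\lambda c\sum_xb_x\Big).
$$

*Step 4: counting.* The recorded data take $e^{o(nV)}$ values. Fix them.

To specify the sets $A_x$ by the names of their blocks, give one of these sets and the symmetric differences along a spanning tree of the torus. For adjacent cells, $|A_x\triangle A_y|\le b_x+b_y$. This leaves at most $(nV+1)^{\sqrt n+2d\sum_xb_x}$ choices.

The partition is then determined by three choices in each cell:

- the strays and the names of their blocks, in at most $(n^2V)^{e_x}$ ways;
- the representatives, in at most $\binom n{c_x}$ ways;
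- the assignment of the other molecules to the blocks of $A_x$.

Let $K_x$ count the last assignments that agree with the record of whether $x$ is proper. Then $K_x\le r_x^{\,n-c_x}$ if $r_x\ge1$, and $K_x=1$ if $r_x=0$.

Combining the four steps, the expected weight of all partitions with the given data is at most $\exp\big(V(\frac12Dc^2+o(n))+\sum_xG_x\big)$, where

$$
\begin{aligned}
G_x={}&-\tfrac\alpha2(c_x-c)^2+\tfrac12\psi(1)c_x+\log\binom n{c_x}+\log K_x-\lambda'c_xr_x\\
&-(\lambda'c_x-\tfrac12\lambda c)\,b_x-\tfrac\gamma2(c_x-1)_+q_x+O\big((e_x+b_x)\log n\big).
\end{aligned} \tag{C.2}
$$

*Step 5: a single cell.* We claim that always $G_x\le G_0+o(n)$, and that $G_x\le G_0-\Omega(n)$ if $x$ is improper or $b_x\ge1$. Note that $G_0=O(n)$.

If $|c_x-c|>n^{4/5}$, the first term of (C.2) is at most $-\alpha n^{8/5}/2$, while all positive terms are $O(n^{3/2})$. The claim follows in this case.

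Otherwise $c_x=(1+o(1))c$. The second and third terms of (C.2) then match the first two terms of $G_0$ up to $o(n)$. By (C.1), the second line of (C.2) is at most $-\Omega(n)(b_x+q_x)$.

If $r_x=0$, then $e_x=n-c_x=\Omega(n)$. By (C.1), $b_x+q_x=\Omega(\sqrt n)$, and the claim follows again. If $r_x\ge1$, then

$$
\log K_x-\lambda'c_xr_x\le c\big[(t-1+o(1))\log r_x-(\lambda-o(1))r_x\big].
$$

The bracket tends to $-\infty$ as $r_x$ grows, uniformly for large $N$. Hence $G_x\le G_0+o(n)$, with a further loss of $\Omega(n)$ if $r_x\notin R(t)$ or $b_x+q_x\ge1$.

It remains to treat an improper cell with $r_x\in R(t)$ and $b_x=q_x=0$. Here $e_x=0$, so $(1-1/t+o(1))n$ molecules are assigned to $r_x$ blocks. Some block deviates from an equal share by at least $\delta n/3$. Hoeffding's inequality gives $K_x\le r_x^{\,n-c_x}e^{-\Omega(n)}$, which proves the claim.

Every bad cube contains a cell that is improper or has $b_x\ge1$. On $\mathcal B$ there are therefore at least $V/2^d$ such cells. By Markov's inequality, for some constant $\beta>0$ and with probability at least $1-2e^{-V}$,

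$$
Z_{2n}\le e^{V(P_0+o(n))},\qquad Z_{2n}(\mathcal B)\le e^{V(P_0-\beta n)} .
$$

*Step 6: larger tori.* Along any coordinate direction, each of these partition functions is the trace of a power of a transfer matrix $T$. This matrix is symmetric, because the energy and the badness of a cube are invariant under reflection. If $L$ is a multiple of the even number $2n$, then

$$
\operatorname{Tr}T^L\le(\operatorname{Tr}T^{2n})^{L/2n}.
$$

Applying this in each direction in turn extends both bounds to the torus of side $L$. Letting $L\to\infty$ in the first gives the bound on $P(0)$. ∎

## Appendix D. Phase coexistence

### D.1. Every pure phase has a label

**Lemma 4.** *Let $N$ be large and suppose that the conclusion of Lemma 3 holds. If $u\le0$ and $P(u)\ge P_0-\beta n/2$, then every pure phase at $u$ satisfies part 1 of Theorem 3.*

*Proof.* Let $\mu_L$ be the Gibbs measure at $u$ on the torus of side $L$, a large multiple of $2n$. Since $u\le0$ only decreases weights, Lemma 3 gives $\mu_L(\mathcal B)\le z^{L^d}$ with $z=e^{-\beta n/3}$.

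A reflection-symmetric nearest-neighbour model is reflection positive for planes through sites. The chessboard estimate [17] then states that, for any set $\mathcal Q$ of unit cubes,

$$
\mu_L(\text{all cubes in }\mathcal Q\text{ are bad})\le\mu_L(\mathcal B)^{|\mathcal Q|/L^d}\le z^{|\mathcal Q|}. \tag{D.1}
$$

We extend the bound $z^{|\mathcal Q|}$ to every translation-invariant Gibbs state $\mu$, following the idea of [18, 19]. Fix a finite $\mathcal Q$, and place $m=\Omega(L^d)$ disjoint translates of it in a box of side $L-2$. Let $Y$ count the translates that are entirely bad. For $s>0$, expanding the product over translates and using (D.1) gives

$$
\mu_L(e^{sY})\le\big(1+(e^s-1)z^{|\mathcal Q|}\big)^m .
$$

At fixed $N$, the marginals of $\mu$ and $\mu_L$ on the box differ by a factor $e^{O(L^{d-1})}$. By Jensen's inequality,

$$
sm\,\mu(\text{all cubes in }\mathcal Q\text{ are bad})\le m(e^s-1)z^{|\mathcal Q|}+O(L^{d-1}).
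$$

Letting $L\to\infty$ and then $s\to0$ proves the extension.

We now apply the Peierls argument. Good cubes that share a cell have the same label. Suppose that two cubes $Q,Q'$ are not both good with the same label. Then one of them is bad, or a connected set of bad cubes surrounds one of them, or there is an infinite connected set of bad cubes. There are $e^{O(k)}$ connected sets of $k$ cubes that surround or contain a given cube. This event therefore has probability $O(z)$, uniformly in $Q$ and $Q'$.

If $\mu$ is ergodic, averaging over $Q'$ gives

$$
\sum_A\mu(Q\text{ is good with label }A)^2\ge1-O(z).
$$

Hence one label $A$ has probability $1-O(z)$. Its species have the stated fractions, and every other species has a fraction at most $n^{-1/2}+O(z)$. ∎

In a phase with label $A$, each species of $A$ has a fraction at least $a_t$. In a state with composition $\nu$, the phases with a given label therefore have total weight at most $\max_i\nu_i/a_t$. So at least $a_t/\max_i\nu_i$ labels occur.

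By (V2), it remains to show that the compositions in Theorems 3 and 4 arise at some $u\le0$ with $P(u)\ge P_0-o(n)$. Fix $r\in R(t)$, and write $v=-u$ and $\bar v=N^{-1}\sum_iv_i$.

### D.2. The equimolar mixture

Take the zero diagonal, and let $u$ be given by (V3) for the equimolar composition. Add a constant to $u$ so that $v\ge0$ and $v_j=0$ for some species $j$. Minimality and Lemma 3 give

$$
P(u)+n\bar v\le P(0)\le P_0+o(n). \tag{D.2}
$$

We look for a clique $A$ with $L_A(v)$ smaller than $n\bar v$ by a constant factor. Starting from a species $j_1$, choose $j_2,\dots,j_{r+1}$ in turn, with $j_{l+1}$ uniform in $\Gamma(\{j_1,\dots,j_l\})$. For $A=\{j_1,\dots,j_r\}$,

$$
\mathbb E\,L_A(v)=\frac{n-c}r\sum_{l\le r}\mathbb E\,v_{j_l}+c\,\mathbb E\,v_{j_{r+1}},
$$

where the expectation is over this choice.

Given $j_1$, every possible sequence has probability $(1+o(1))\prod_{l=1}^r(p^lN)^{-1}$. The set of possible sequences is invariant under permutations of $j_2,\dots,j_{r+1}$. Hence each of these species is uniform on $\Gamma(j_1)$ up to a factor $1+o(1)$.

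Put $\zeta=(1-1/t)/r$. Let $v'$ and $v''$ be the means of $v$ on $\Gamma(j)$ and on its complement, so that $\bar v=(1+o(1))(pv'+(1-p)v'')$. There are two cases.

*Case $v'\le(1+\zeta)\bar v$.* Take $j_1=j$. Since $v_j=0$,

$$
\mathbb E\,L_A(v)\le(1+o(1))(1-\zeta)\,nv'\le(1-\zeta^2+o(1))\,n\bar v .
$$

*Case $v'>(1+\zeta)\bar v$.* Then $v''\le(1-p\zeta+o(1))\bar v$. Take $j_1$ uniform outside $\Gamma(j)$. For $i\ne j$, Lemma 1 gives $|\Gamma(i)\setminus\Gamma(j)|=(1+o(1))p(1-p)N$. So each $j_l$ with $l\ge2$ equals $i$ with probability $(1+o(1))/N$. Therefore

$$
\mathbb E\,L_A(v)\le(1+o(1))\,n\,[\zeta v''+(1-\zeta)\bar v]\le(1-p\zeta^2+o(1))\,n\bar v .
$$

In both cases, Lemma 2 gives

$$
P(u)\ge P_0-o(n)-(1-p\zeta^2+o(1))\,n\bar v .
$$

Comparison with (D.2) shows that $\bar v=o(1)$, and hence that $P(u)\ge P_0-o(n)$. This proves Theorem 3. ∎

### D.3. The random diagonal

Put $C=C_t+\delta>1$, and minimise $P(u)+Cn\bar v$ over $u\le0$. A minimiser exists, because the uniform product state gives $P(u)\ge-n\bar v-O(n^2)$.

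The optimality condition for this convex problem provides a subgradient $n\nu$ of $P$ at $u$ with $\nu_i\le C/N$ for all $i$. By (V1), $\nu$ is the composition of a translation-invariant Gibbs state at $u$. Minimality also gives

$$
P(u)+Cn\bar v\le P(0)\le P_0+o(n). \tag{D.3}
$$

Let $S=\{i:\varepsilon_{ii}=0\}$. With high probability $|S|=(1+o(1))pN$, and Lemma 1 applies with $I=S$. Build a clique $A$ as in D.2, but choose all of its $r$ members within $S$, starting from a uniform one.

By the same symmetry argument, each member is uniform on $S$ up to a factor $1+o(1)$. Fix a species $i$. By Lemma 1, each successive member lies in $\Gamma(i)$ with conditional probability $(1+o(1))p$, given that the earlier members do. Thus $i\in\Gamma(A)$ with probability $(1+o(1))p^r$. It follows that

$$
\mathbb E\,L_A(v)\le(1+o(1))\Big[\frac{n-c}p+c\Big]\bar v=(C_t+o(1))\,n\bar v .
$$

Lemma 2 and (D.3) now give $(\delta-o(1))\,n\bar v\le o(n)$. Hence $\bar v=o(1)$ and $P(u)\ge P_0-o(n)$. This proves Theorem 4. ∎
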